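\documentclass[11pt]{amsart}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\tphi{\widetilde{\phi}}
\def\tpsi{\widetilde{\psi}}
\newcommand{\dv}[1]{\,{\mathrm d}#1}
\newcommand{\dual}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}
\newtheorem{remarks}[proposition]{Remarks}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title[Adapted triangulations for optimal transport]{Quadratic error bounds
and active sets of linear size for optimal transport on marginal-adapted
triangulations}
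\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65K10, 65N50, 49Q22, 90C08}

\begin{abstract}
Discretizing marginals with the adjoint of nodal interpolation gives optimal
transport costs that are in general only first order accurate. We construct,
for every probability measure on a convex polytope in $\R^d$, a conforming
triangulation with $\cO(h^{-d})$ elements on which all convex Lipschitz
functions are interpolated with mean error $\cO(h^2)$. This gives quadratic
convergence of optimal costs for arbitrary marginals. Each triangulation
depends on its own marginal only. For smooth nondegenerate costs, only
$\cO(h^{-d})$ dual constraints can be active up to a tolerance of order $h^2$.
The convergence rate is optimal, and for $d\ge3$ it cannot be attained with
shape-regular triangulations.
\end{abstract}
\keywords{Optimal transport, singular measures, anisotropic triangulations,
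error bounds, sparsity}
\maketitle

\section{Introduction}
An optimal transport problem between probability measures $\mu$ and $\nu$ on
subsets of $\R^d$ becomes a finite linear program once the marginals are
replaced by discrete measures. Bartels and Hertzog~\cite{BH} obtain these by
applying the adjoint of the nodal interpolation operator $\cI_h$ of a
triangulation with mesh-size $h$. They state that for cost functions of class
$C^{1,\alpha}$ the optimal cost changes by $\cO(h^{1+\alpha})$, with no
assumption on the marginals. They also observe in experiments that the number
of dual constraints which are active up to a tolerance $\cO(h^2)$ grows like
the number of nodes. The error bound does not hold in this generality, as
Example~\ref{ex:counter} shows. We ask whether it can be made true by the
choice of the mesh. Does every measure have a triangulation with $\cO(h^{-d})$
elements that is quadratically accurate for all second marginals and all
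smooth costs at once? If so, do active sets remain small on it?

We answer both questions affirmatively in every dimension. Our main result,
Proposition~\ref{prop:interp}, provides for every probability measure $\mu$ on
a convex polytope $X$ a conforming triangulation with at most $Ch^{-d}$
elements such that
\begin{equation}\label{eq:main}
\int_X |\Phi-\cI_h\Phi|\dv{\mu}\le Ch^2\operatorname{Lip}(\Phi)
\quad\text{for all convex }\Phi:X\to\R,
\end{equation}
where $C$ depends only on $X$. The mesh thus has to resolve the kinks of a
function that is not known when the mesh is built. The bound stated
in~\cite{BH} follows for all marginals (Proposition~\ref{prop:cost}). In terms
of the number $n$ of nodes the error is $\cO(n^{-2/d})$, and this is optimal.
Meshes that ignore the marginal cannot do better than $n^{-1/d}$ in the worst
case, and shape-regular adapted meshes cannot do better than $n^{-1/(d-1)}$
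(Proposition~\ref{prop:lower}).

The elements are shaped by the Hessian of a convex function $F$, which comes
from an entropically regularized transport between $\mu$ and the uniform
distribution on a ball. On the scale of the elements, $\mu$ is dominated by
$\det D^2F$. The interpolation error is then bounded by $h^2$ times the
integral of $\det D^2F\,\tr((D^2F)^{-1}D^2\Phi)$, and hence by $h^2$ times the
volume of the image of $\nabla(F+\Phi)$.

Earlier superlinear error bounds on meshes use regularity of the marginals.
Jacobs and Phillips~\cite{JP} prove the rate $h^{1+\alpha}$ for the quadratic
cost on Cartesian grids if both densities are $\alpha$-H\"older continuous and
bounded away from zero, and the rate $h$ for general measures. We refer
to~\cite{ACEL} for a related moment relaxation and to~\cite{Ber,LN} for errors
of maps and plans. For arbitrary marginals, $n$ random samples give the rate
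$n^{-2/d}$ if $d\ge5$, but only $n^{-1/2}$ if $d\le3$, cf.~\cite{CRLVP,MN}.
We use the reduction to semiconcave potentials that underlies those results.
The adjoint of nodal interpolation also appears in dual
quantization~\cite{PW}, where quadratic bounds are proved for test functions
with Lipschitz gradient, a class that does not contain transport potentials
in general.

Anisotropic meshes adapted to \emph{one} given function are well
understood~\cite{CSX,Mir}, as is the approximation of one convex body by
polytopes~\cite{Dud,AAFM}. Our construction borrows from several sources:
mesh generation by the Monge--Amp\`ere equation~\cite{BHR}, self-concordance
of logarithmic Laplace transforms~\cite{NN,BE}, packings of locally defined
ellipsoids~\cite{AM}, and Bregman--Delaunay triangulations~\cite{BNN}. To our
knowledge, an estimate such as~\eqref{eq:main}, for one triangulation, an
arbitrary measure and all convex functions, has not appeared before.

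Sparse multilevel methods for optimal transport are developed
in~\cite{OR,Sch,BH}. For nondegenerate costs, nearly active pairs lie close to
a $d$-dimensional Lipschitz set~\cite{MPW,CPT}, which explains their sparsity
on uniform grids. This does not suffice here, because the nodes of both meshes
may cluster. We prove in Proposition~\ref{prop:active} that active sets still
have cardinality $\cO(h^{-d})$, for all nearly feasible multipliers. The proof
deduces a sublevel set estimate from an oscillatory integral estimate, in the
spirit of~\cite{CCW}.

The article is organized as follows. Section~\ref{sec:ot} describes the
discretization and the counterexample. The triangulations are constructed in
Section~\ref{sec:mesh}, and the error bounds are proved in
Section~\ref{sec:error}. Active sets are treated in Section~\ref{sec:active}
and lower bounds in Section~\ref{sec:lower}.

\section{Discretized Optimal Transport}\label{sec:ot}
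Throughout, $X,Y\subset\R^d$ are compact convex polytopes with nonempty
interior, $\mu$ and $\nu$ are Borel probability measures on them, and
$0<h\le1$. We write $B$ for the closed unit ball and $|A|$ for the volume of a
set $A$. Unless stated otherwise, constants $C$ depend only on $X$ and $Y$.

\subsection{General formulation}
For a continuous cost function $c$ let $\cW(\mu,\nu)$ be the minimum of
$\iint c\dv{\pi}$ over all nonnegative measures $\pi$ on $X\times Y$ with
marginals $\mu$ and $\nu$. Kantorovich duality~\cite[Theorem~5.10]{Vil} states
that
\[
\cW(\mu,\nu)=\max\big\{\dual{\mu}{\phi}+\dual{\nu}{\psi}:
\phi(x)+\psi(y)\le c(x,y)\big\}.
\]
The maximum is attained with a \emph{$c$-concave} function $\phi$, that is,
one of the form $\phi=\min_{y}(c(\cdot,y)-\psi(y))$, where $\psi$ is
continuous and $y$ ranges over a compact subset of $Y$. Using the maximizer of
one problem as a competitor in the other gives
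\begin{equation}\label{eq:dual}
|\cW(\mu,\nu)-\cW(\widetilde\mu,\nu)|
\le\sup_{\phi\ c\text{-concave}}|\dual{\mu-\widetilde\mu}{\phi}|.
\end{equation}

\subsection{Discretization}
Let $\cT_h$ be a conforming triangulation of $X$ with nodes $\cN_h$, nodal
basis $(\varphi_z)$, and interpolation operator
$\cI_hv=\sum_zv(z)\varphi_z$. The node patch $\omega_z$ is the union of the
elements containing $z$. Following~\cite{BH} we set
\[
\mu_h=\cI_h^*\mu=\sum_{z\in\cN_h}\dual{\mu}{\varphi_z}\,\delta_z,
\quad\text{so that}\quad \dual{\mu_h}{v}=\dual{\mu}{\cI_hv}.
\]
We define $\nu_h$ in the same way and add subscripts $X$ and $Y$ when needed.
Then $\cW(\mu_h,\nu_h)$ is the value of a linear program with one unknown for
each pair in $\cN_{X,h}\times\cN_{Y,h}$.

\subsection{Loss of quadratic convergence}
The first part of the proof of \cite[Proposition~3.1]{BH} shows that
$\cW(\mu_h,\nu_h)\le\cW(\mu,\nu)+\cO(h^{1+\alpha})$ on any mesh. The second
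part uses a competitor that has the right marginals but need not be
nonnegative. The reverse inequality is in fact false for $\alpha>0$.

\begin{example}\label{ex:counter}
Let $X=Y=[0,1]$, $c(x,y)=|x-y|^2/2$, $\mu=\delta_{1/3}$, and
$\nu=(\delta_0+\delta_1)/2$. On the uniform mesh with $h=2^{-k}$ we have
$\nu_h=\nu$ and
\[
\mu_h=\tfrac23\delta_{1/3-sh/3}+\tfrac13\delta_{1/3+2sh/3},\qquad s=(-1)^k.
\]
Under $\mu_h$ the variable $\xi=x-1/3$ has mean zero and variance $2h^2/9$.
The largest mean of $\xi y$ over all plans is attained by the monotone plan
and equals $h/6$. Since $c=(1/3-y)^2/2+\xi(1/3-y)+\xi^2/2$, we obtain
\[
\cW(\mu_h,\nu_h)=\cW(\mu,\nu)-h/6+h^2/9.
\]
\end{example}

\section{Adapted triangulations}\label{sec:mesh}
We associate a family of ellipsoids with $\mu$ and $h$ and then construct a
triangulation whose node patches fit into them. Let $R=\max_{x\in X}|x|$ and
$X^+=X+B$.

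\subsection{Mesh potential}
Let $\lambda$ be the uniform probability measure on $B$. For $u\in C(B)$,
$x\in\R^d$, and $p\in B$ define
\[\begin{split}
f_u(x)&=h^2\log\int_Be^{(x\cdot p-u(p))/h^2}\dv{\lambda(p)},\\
Su(p)&=h^2\log\int_Xe^{(x\cdot p-f_u(x))/h^2}\dv{\mu(x)}.
\end{split}\]
Thus $S$ is one step of Sinkhorn's iteration. It preserves order and commutes
with the addition of constants, so it is nonexpansive on $C(B)$. Every
function $Su$ is convex and $R$-Lipschitz. By the contraction principle there
is a unique $u$ with
\begin{equation}\label{eq:fix}
u=(1-h^2)Su,
\end{equation}
and $u$ is convex. With $f=f_u$, the measures
\[
\dv{\lambda_x(p)}=e^{(x\cdot p-f(x)-u(p))/h^2}\dv{\lambda(p)},\qquad x\in\R^d,
\]
are therefore log-concave probability measures on $B$. Their average with
respect to $\mu$ has the $\lambda$-density $e^{(Su-u)/h^2}=e^{Su}$. Since this
density integrates to one, $Su$ has a zero, and so $|Su|\le2R$. Hence
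\begin{equation}\label{eq:marg}
\int_X\lambda_x(A)\dv{\mu(x)}\le e^{2R}\lambda(A)
\quad\text{for all Borel sets }A.
\end{equation}

The function $f$ is smooth. Differentiation shows that $\nabla f(x)$,
$h^2D^2f(x)$, and $h^4D^3f(x)$ are the mean, the covariance, and the third
centered moment of $\lambda_x$. We define the \emph{mesh potential}
\[
F(x)=f(x)+|x|^2/2,
\]
which satisfies $D^2F\ge I$ and $|\nabla F(x)|\le1+|x|$. We use the notation
\[\begin{aligned}
|v|_x&=(v\cdot D^2F(x)v)^{1/2}, &
E(x,r)&=\{x':|x'-x|_x\le rh\},\\
J(x)&=(\det D^2F(x))^{1/2}, &
\beta(x',x)&=F(x')-F(x)-\nabla F(x)\cdot(x'-x).
\end{aligned}\]
Note that $E(x,r)\subset x+rhB$ and $|E(x,r)|=|B|(rh)^d/J(x)$.

\begin{proposition}\label{prop:metric}
There is a universal constant $\kappa\in(0,1)$ such that for all
$x,v,w\in\R^d$ we have
\begin{gather}
\tfrac12|w|_x\le|w|_{x'}\le2|w|_x\quad\text{if }x'\in E(x,\kappa),
\label{eq:comp}\\
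\beta(x+v,x)\ge\tfrac18\min\{|v|_x,\kappa h\}^2,\qquad
\beta(x+v,x)\le2|v|_x^2\quad\text{if }|v|_x\le\kappa h,
\label{eq:breg}\\
\mu(E(x,\kappa))\le Ch^dJ(x).\label{eq:mass}
\end{gather}
\end{proposition}

\begin{proof}
(i) By Borell's lemma~\cite[Section~2.4]{BGVV} there is a universal $K\ge1$
such that $(\mathbb{E}\xi^4)^{1/2}\le K\,\mathbb{E}\xi^2$ for every linear
functional $\xi$ of a centered log-concave random vector. Applying this and
the Cauchy--Schwarz inequality to the third moment of $\lambda_x$ gives
\[
|D^3F(x)[v,w,w]|\le Kh^{-1}|v|_x|w|_x^2.
\]
Set $\kappa=(\log2)/K$ and let $0<|v|_x\le\kappa h$. The function
$g(t)=|v|_{x+tv}$ satisfies $|(1/g)'|\le K/(2h)$, so $g(t)\le2g(0)$ for
$0\le t\le1$. For $w\ne0$ it follows that
\[
\Big|\frac{\mathrm d}{\mathrm dt}\log|w|_{x+tv}\Big|
\le\frac{Kg(t)}{2h}\le\log2,
\]
which proves~\eqref{eq:comp}. Taylor's formula gives~\eqref{eq:breg} for
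$|v|_x\le\kappa h$. The lower bound extends to all $v$ because
$t\mapsto\beta(x+tv,x)$ is increasing for $t\ge0$.

(ii) Let $H=D^2F(x)$, $|q|_*=|H^{-1/2}q|$, and $x'\in E(x,\kappa)$. On this
ellipsoid we have $0\le D^2f\le4H$. Hence
$|\nabla f(x')-\nabla f(x)|_*\le4h$ and
\[\begin{split}
\int|p-\nabla f(x)|_*^2\dv{\lambda_{x'}(p)}
&=h^2\tr(H^{-1}D^2f(x'))+|\nabla f(x')-\nabla f(x)|_*^2\\
&\le(4d+16)h^2.
\end{split}\]
By Chebyshev's inequality the ellipsoid
$G=\{p:|p-\nabla f(x)|_*^2\le(8d+32)h^2\}$ satisfies $\lambda_{x'}(G)\ge1/2$.
Integrating over $x'$ and using~\eqref{eq:marg} we find that
\[
\tfrac12\mu(E(x,\kappa))\le e^{2R}|G|/|B|\le Ch^dJ(x).\qedhere
\]
\end{proof}

\subsection{Construction of the mesh}
Nodes are placed separately on every face of $X$. The faces include the
vertices and $X$ itself.

\begin{algorithm}[Adapted triangulation]\label{alg:mesh}
Let $F$ be the mesh potential of $\mu$ and $h$, and set $r=\kappa/160$.
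\begin{enumerate}
\item For every nonempty face $\sigma$ of $X$ choose a maximal set
$Z_\sigma\subset\sigma$ such that the ellipsoids $E(z,r)$, $z\in Z_\sigma$,
are pairwise disjoint. Set $\cN_h=\bigcup_\sigma Z_\sigma$.
\item Let $F_h$ be the largest convex function on $X$ with $F_h(z)\le F(z)$
for all $z\in\cN_h$.
\item Refine the subdivision of $X$ into the cells on which $F_h$ is affine to
a triangulation $\cT_h(\mu)$, without adding vertices.
\end{enumerate}
\end{algorithm}

The sets $Z_\sigma$ are finite since $J$ is bounded on $X$. The graph of $F_h$
is the lower convex hull of the points $(z,F(z))$. As $F$ is strictly convex,
we have $F_h\ge F$ with equality on $\cN_h$, and $\cN_h$ is the vertex set of
the subdivision. A conforming refinement as in step~(3) always exists and is
obtained by pulling the vertices in a fixed order,
cf.~\cite[Section~4.3]{DRS}.

\begin{proposition}\label{prop:mesh}
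The triangulation $\cT_h(\mu)$ has the following properties.
\begin{enumerate}
\item[(a)] We have $\omega_z\subset E(z,\kappa/2)$ for all $z\in\cN_h$. In
particular, all elements have diameter at most $h$.
\item[(b)] Every point of $\R^d$ lies in at most $C$ of the ellipsoids
$E(z,\kappa)$, $z\in\cN_h$.
\item[(c)] The numbers of nodes and of elements lie between $C^{-1}h^{-d}$ and
$Ch^{-d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $e=F_h-F$ attain its maximum at $x$, and let $\sigma$ be the face
whose relative interior contains $x$. Choose an affine function $\ell\le F_h$
with $\ell(x)=F_h(x)$. Then $\ell-F$ is maximal at $x$, so its derivatives
along $\sigma$ vanish there. For $z\in Z_\sigma$ this gives
\[
F(z)\ge\ell(z)=F(x)+e(x)+\nabla F(x)\cdot(z-x),
\]
that is, $e(x)\le\beta(z,x)$. By maximality of $Z_\sigma$ there are
$z\in Z_\sigma$ and $w\in E(x,r)\cap E(z,r)$. Two applications
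of~\eqref{eq:comp} show that $|z-x|_x\le|w-x|_x+4|z-w|_z\le5rh$. Therefore
$e\le50r^2h^2$ on $X$ by~\eqref{eq:breg}.

If $z=m-v$ and $z'=m+v$ are the endpoints of an edge, then $F_h$ is affine on
the edge and
\[
50r^2h^2\ge e(m)=\tfrac12\big(\beta(z,m)+\beta(z',m)\big)
\ge\tfrac18\min\{|v|_m,\kappa h\}^2.
\]
Hence $|v|_m\le20rh=\kappa h/8$, and $|z'-z|_z\le\kappa h/2$
by~\eqref{eq:comp}. Since $\omega_z$ lies in the convex hull of $z$ and its
neighbours, (a) follows.

(b) If $x\in E(z,\kappa)$, then~\eqref{eq:comp} yields
$E(z,r)\subset E(x,4\kappa)$ and $|E(z,r)|\ge2^{-d}|E(x,r)|$. By disjointness
this happens for at most $(8\kappa/r)^d$ points of each set $Z_\sigma$.

(c) For every node we have $h^d\le C\int_{E(z,\kappa)}J\dv{x}$. We sum over
the nodes and use (b), the Cauchy--Schwarz inequality, and the injectivity of
$\nabla F$ to obtain
\[
h^d\,\#\cN_h\le C\int_{X^+}J\dv{x}
\le C|X^+|^{1/2}|\nabla F(X^+)|^{1/2}\le C.
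\]
Every neighbour $z'$ of a node $z$ satisfies $z\in E(z',\kappa)$. By (b) each
node thus belongs to a bounded number of elements. The lower bounds hold
because the elements have diameter at most $h$.
\end{proof}

Equation~\eqref{eq:fix} does not have to be solved exactly.

\begin{remark}
We have only used that $u$ is convex and that $Su-u\le Ch^2$. The fixed point
iteration for~\eqref{eq:fix}, started at zero, achieves this after
$\cO(h^{-2}(1+|\log h|))$ steps. The construction is carried out once for each
marginal and level. We make no claim about its practical efficiency.
\end{remark}

\section{Error analysis}\label{sec:error}
We first prove the interpolation estimate~\eqref{eq:main}.

\begin{proposition}\label{prop:interp}
Let $\cI_h$ be the nodal interpolation operator of $\cT_h(\mu)$. Every convex
function $\Phi:X\to\R$ with Lipschitz constant $L$ satisfies
\[
\|\Phi-\cI_h\Phi\|_{L^1(\mu)}\le CLh^2,
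\]
where $C$ depends only on $X$.
\end{proposition}

\begin{proof}
We may assume that $L=1$. The formula
$\inf_{x'\in X}(\Phi(x')+|x-x'|)$ extends $\Phi$ to a convex $1$-Lipschitz
function on $\R^d$. Mollifications converge uniformly, so we may also assume
that $\Phi$ is smooth.

(i) For every smooth convex function $w$ on $\kappa B$ there is an affine
function $\ell$ with
\[
\|w-\ell\|_{L^\infty(\frac\kappa2B)}\le C\|w-\ell\|_{L^1(\kappa B)}
\le C\|D^2w\|_{L^1(\kappa B)}\le C\int_{\kappa B}\Delta w\dv{\xi}.
\]
The first inequality is the interior bound for the convex function $w-\ell$,
cf.~\cite[Section~6.3]{EG}. The second is Poincar\'e's inequality, and the
third holds because $D^2w\ge0$. For a node $z$ we apply this to
$w(\xi)=\Phi(z+hH^{-1/2}\xi)$ with $H=D^2F(z)$. The operator $\cI_h$
reproduces affine functions and does not increase the maximum norm on an
element. With Proposition~\ref{prop:mesh}(a) we deduce that
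\[
\|\Phi-\cI_h\Phi\|_{L^\infty(\omega_z)}
\le Ch^{2-d}J(z)\int_{E(z,\kappa)}\tr(H^{-1}D^2\Phi)\dv{x}.
\]

(ii) We multiply by $\mu(\omega_z)\le Ch^dJ(z)$, see~\eqref{eq:mass}, and
use~\eqref{eq:comp} to replace $H$ by $D^2F(x)$ under the integral. This gives
\[
\int_{\omega_z}|\Phi-\cI_h\Phi|\dv{\mu}
\le Ch^2\int_{E(z,\kappa)}\det D^2F\,\tr\big((D^2F)^{-1}D^2\Phi\big)\dv{x}.
\]
For symmetric matrices $A>0$ and $M\ge0$ we have
$\det A\,\tr(A^{-1}M)\le\det(A+M)$, as one sees by diagonalizing
$A^{-1/2}MA^{-1/2}$. Summing over the nodes with
Proposition~\ref{prop:mesh}(b) we arrive at
\[\begin{split}
\|\Phi-\cI_h\Phi\|_{L^1(\mu)}
&\le Ch^2\int_{X^+}\det D^2(F+\Phi)\dv{x}\\
&=Ch^2\,|\nabla(F+\Phi)(X^+)|.
\end{split}\]
The last set is contained in $(R+3)B$.
\end{proof}

The bound for optimal costs now follows by duality. We normalize
$\|c\|_{C^{1,\alpha}}$ so that it dominates $\sup|\nabla c|$ and the
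$\alpha$-H\"older seminorm of $\nabla c$.

\begin{proposition}\label{prop:cost}
Let $\mu$ and $\nu$ be arbitrary probability measures, and define $\mu_h$ and
$\nu_h$ with the triangulations $\cT_h(\mu)$ and $\cT_h(\nu)$. For every
$\alpha\in[0,1]$ and every $c\in C^{1,\alpha}(X\times Y)$ we have
\[
|\cW(\mu,\nu)-\cW(\mu_h,\nu_h)|\le Ch^{1+\alpha}\|c\|_{C^{1,\alpha}}.
\]
Moreover, every $c$-concave function $\phi$ satisfies
\begin{equation}\label{eq:cconc}
\|\phi-\cI_h\phi\|_{L^1(\mu)}\le Ch^{1+\alpha}\|c\|_{C^{1,\alpha}}.
\end{equation}
\end{proposition}

\begin{proof}
Set $\Lambda=\|c\|_{C^{1,\alpha}}$ and $a=\Lambda h^{\alpha-1}$. For $x\in X$
let $y$ attain the minimum that defines $\phi(x)$, and let
$q_x=\nabla_xc(x,y)$. Since $s^{1+\alpha}\le h^{1+\alpha}+h^{\alpha-1}s^2$ for
$s\ge0$, we have for all $x'\in X$ that
\[
\phi(x')\le\phi(x)+q_x\cdot(x'-x)+a|x'-x|^2+\Lambda h^{1+\alpha}.
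\]
Consequently, the function
\[
\phi_a(x')=\inf_{x\in X}\big(\phi(x)+q_x\cdot(x'-x)+a|x'-x|^2\big)
\]
satisfies $\phi-\Lambda h^{1+\alpha}\le\phi_a\le\phi$. The function
$a|x'|^2-\phi_a(x')$ is a supremum of affine functions with slopes at most
$(2R+1)a$. Thus $\phi_a$ is a difference of two convex functions with
Lipschitz constants at most $Ca$. Proposition~\ref{prop:interp} yields
\[
\|\phi-\cI_h\phi\|_{L^1(\mu)}\le2\Lambda h^{1+\alpha}+Cah^2,
\]
which is~\eqref{eq:cconc}. Since
$\dual{\mu-\mu_h}{\phi}=\dual{\mu}{\phi-\cI_h\phi}$,
inequality~\eqref{eq:dual} bounds $|\cW(\mu,\nu)-\cW(\mu_h,\nu)|$. Exchanging
the roles of $X$ and $Y$ bounds $|\cW(\mu_h,\nu)-\cW(\mu_h,\nu_h)|$.
\end{proof}

\section{Active Set Strategy}\label{sec:active}
In this section we assume that $c$ is infinitely differentiable near
$X\times Y$ and that
\[
\det D^2_{xy}c\ne0\quad\text{on }X\times Y.
\]
This covers the quadratic cost, and the costs $|x-y|^p/p$ with $p>1$ if $X$
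and $Y$ are disjoint. We fix $h_0\in(0,1]$ such that both assumptions hold
near $X'\times Y'$, where $X'=X+h_0B$ and $Y'=Y+h_0B$. Constants may now also
depend on $c$.

Given approximate multipliers $\tphi$ and $\tpsi$ on the nodes of $\cT_h(\mu)$
and $\cT_h(\nu)$, the strategy of~\cite{BH} restricts the linear program to
the set
\[
\cA_\theta=\big\{(x,y)\in\cN_{X,h}\times\cN_{Y,h}:
\tphi(x)+\tpsi(y)\ge c(x,y)-\theta h^2\big\}.
\]
To count its elements we first prove a continuous estimate.

\begin{proposition}\label{prop:sublevel}
Let $\phi\in C(X')$ and $\psi\in C(Y')$ be such that
$g(x,y)=c(x,y)-\phi(x)-\psi(y)$ is nonnegative on $X'\times Y'$. For all $t>0$
and all nonnegative $a\in L^2(X')$ and $b\in L^2(Y')$ we have
\[
\iint_{\{g\le t\}}a(x)b(y)\dv{x}\dv{y}\le Ct^{d/2}\|a\|_{L^2}\|b\|_{L^2},
\]
with $C$ independent of $\phi$ and $\psi$.
\end{proposition}

\begin{proof}
H\"ormander's theorem~\cite{Hor} states that, if $\chi\in C_c^\infty(\R^{2d})$
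and the smooth real phase $c$ satisfies $\det D^2_{xy}c\ne0$ on the support of
$\chi$, then
\[
\Big|\iint e^{-i\tau c(x,y)}\chi(x,y)a(x)b(y)\dv{x}\dv{y}\Big|
\le C|\tau|^{-d/2}\|a\|_{L^2}\|b\|_{L^2}
\]
for all real $\tau\ne0$ and all complex-valued $a,b\in L^2(\R^d)$. We choose
$\chi=1$ on $X'\times Y'$. The function
\[
G(\zeta)=\zeta^{d/2}\iint_{X'\times Y'}e^{-\zeta g(x,y)}a(x)b(y)\dv{x}\dv{y}
\]
is holomorphic for $\operatorname{Re}\zeta>0$ and continuous up to the
imaginary axis. Since $g\ge0$, it grows at most like $|\zeta|^{d/2}$. For
$\zeta=i\tau$ the unimodular factors $e^{i\tau\phi}$ and $e^{i\tau\psi}$ can
be absorbed into $a$ and $b$, so that
$|G(i\tau)|\le C\|a\|_{L^2}\|b\|_{L^2}$. By the Phragm\'en--Lindel\"of
principle this bound holds in the whole half-plane. We take $\zeta=1/t$ and
note that $e^{-g/t}\ge e^{-1}$ on $\{g\le t\}$.
\end{proof}

Next we surround each node by a set on which a given convex function is nearly
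affine, and show that these sets are not too small on average. We write
$d_v^2\Phi(z)=\Phi(z+v)-2\Phi(z)+\Phi(z-v)$.

\begin{proposition}\label{prop:cells}
Let $\Phi:\R^d\to\R$ be convex and $L$-Lipschitz. For the nodes $z$ of
$\cT_h(\mu)$ there are convex bodies $V_z=-V_z$ such that
$z+V_z\subset E(z,\kappa)$, $d_v^2\Phi(z)\le h^2$ for all $v\in V_z$, and
\[
\sum_{z\in\cN_h}|V_z|^{-1}\le C(1+L)^dh^{-2d}.
\]
\end{proposition}

\begin{proof}
Let $U=F+\Phi$ and $\eta=\kappa^2h^2/32$, and define
\[\begin{split}
P_z&=\{p:U(x)\ge U(z)+p\cdot(x-z)-\eta\text{ for all }x\in\R^d\},\\
V_z&=\{v:|(p-p')\cdot v|\le\eta\text{ for all }p,p'\in P_z\}.
\end{split}\]
The set $P_z$ is closed and convex. Since $U$ is strongly convex, $P_z$
contains a ball around every subgradient $q\in\partial U(z)$.

(i) For $p\in\R^d$ let $x_p$ be the minimizer of $U(x)-p\cdot x$, so that
$p-\nabla F(x_p)\in\partial\Phi(x_p)$. If $p\in P_z$, then
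\[
\eta\ge U(z)-U(x_p)-p\cdot(z-x_p)\ge\beta(z,x_p).
\]
By~\eqref{eq:breg} we have $|z-x_p|_{x_p}\le\kappa h/2$, and
$x_p\in E(z,\kappa)$ by~\eqref{eq:comp}. It follows that $|p|\le R+2+L$. By
Proposition~\ref{prop:mesh}(b), each $p$ lies in at most $C$ of the sets
$P_z$. Hence $\sum_z|P_z|\le C(1+L)^d$.

By John's theorem, $P_z$ is contained in an ellipsoid $p_0+AB$ of volume at
most $d^d|P_z|$. Then $V_z$ contains $\{v:2|A^\top v|\le\eta\}$, so that
$|V_z|^{-1}\le C\eta^{-d}|P_z|$. This proves the bound for the sum.

(ii) Fix $q\in\partial U(z)$ and set $U_z(w)=U(z+w)-U(z)-q\cdot w\ge0$. We
claim that $U_z\le\eta$ on $V_z$. Assume that $U_z(v)>\eta$, choose
$p\in\partial U_z(v)$, and set
\[
m=p\cdot v-U_z(v)\ge0,\qquad s=\eta/\max\{m,\eta\}\in(0,1].
\]
For all $w$ we have $U_z(w)\ge sU_z(w)\ge s(p\cdot w-m)\ge sp\cdot w-\eta$.
Thus both $q$ and $q+sp$ belong to $P_z$. Since $sp\cdot v>s(m+\eta)\ge\eta$,
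we conclude that $v\notin V_z$, which proves the claim.

For $v\in V_z$ it follows that $d_v^2F(z)+d_v^2\Phi(z)\le2\eta$. Both terms
are nonnegative. Hence $d_v^2\Phi(z)\le h^2$, and~\eqref{eq:breg} gives
$|v|_z\le\kappa h/2$.
\end{proof}

The two estimates combine to a bound that is linear in the number of nodes.

\begin{proposition}\label{prop:active}
Let $\mu$ and $\nu$ be arbitrary and $\theta\ge0$. Assume that
$\tphi(x)+\tpsi(y)\le c(x,y)+\theta h^2$ for all
$(x,y)\in\cN_{X,h}\times\cN_{Y,h}$. Then
\[
\#\cA_\theta\le C(1+\theta)^{d/2}h^{-d},
\]
where $C$ depends only on $X$, $Y$, and $c$.
\end{proposition}

\begin{proof}
For $h>h_0$ the total number of pairs is bounded, so let $h\le h_0$. On $X'$
and $Y'$ define
\[
\phi(x)=\min_{y\in\cN_{Y,h}}\big(c(x,y)-\tpsi(y)\big),\qquad
\psi(y)=\min_{x\in X'}\big(c(x,y)-\phi(x)\big).
\]
Then $g=c-\phi-\psi\ge0$ on $X'\times Y'$. At the nodes we have
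$\phi\ge\tphi-\theta h^2$ and $\psi\ge\tpsi$, so that $g\le2\theta h^2$ on
$\cA_\theta$.

Let $\Lambda$ bound the first and second derivatives of $c$ on $X'\times Y'$.
The functions $\Phi=\Lambda|x|^2/2-\phi$ and $\Psi=\Lambda|y|^2/2-\psi$ are
convex and $C$-Lipschitz on $X'$ and $Y'$. We extend them to $\R^d$ with the
same properties. Proposition~\ref{prop:cells}, applied on the two meshes,
provides sets $V_x$ for $x\in\cN_{X,h}$ and $V_y'$ for $y\in\cN_{Y,h}$, all
contained in $hB$. For $v\in V_x$ and every $y\in Y'$ we have
\[\begin{split}
g(x+v,y)&\le g(x+v,y)+g(x-v,y)\\
&=2g(x,y)+d_v^2[c(\cdot,y)](x)-\Lambda|v|^2+d_v^2\Phi(x)\\
&\le2g(x,y)+h^2.
\end{split}\]
The same argument applies in the second variable. For $(x,y)\in\cA_\theta$ we
therefore have
\[
g\le t:=(8\theta+3)h^2\quad\text{on }(x+V_x)\times(y+V'_y).
\]
Define
\[
a=\sum_{x\in\cN_{X,h}}|V_x|^{-1}\mathbf{1}_{x+V_x},\qquad
b=\sum_{y\in\cN_{Y,h}}|V'_y|^{-1}\mathbf{1}_{y+V'_y}.
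\]
The sets $x+V_x$ have bounded overlap by Proposition~\ref{prop:mesh}(b). Hence
$\|a\|_{L^2}^2\le C\sum_x|V_x|^{-1}\le Ch^{-2d}$, and likewise for $b$. Each
pair in $\cA_\theta$ contributes one to the integral of $a(x)b(y)$ over
$\{g\le t\}$. Proposition~\ref{prop:sublevel} thus gives
$\#\cA_\theta\le Ct^{d/2}h^{-2d}$, as asserted.
\end{proof}

The triangulations on different levels need not be nested. Nevertheless, the
multipliers of a coarse level locate most of the mass of every fine solution.

\begin{proposition}\label{prop:multi}
Let $h\le1/2$, and let $\phi_{2h}$ and $\psi_{2h}$ be optimal multipliers for
$\cW(\mu_{2h},\nu_{2h})$. Define $\cA_\theta$ with the prolongations
\[\begin{split}
\tphi(x)&=\min_{y\in\cN_{Y,2h}}\big(c(x,y)-\psi_{2h}(y)\big),\\
\tpsi(y)&=\min_{x\in\cN_{X,h}\cup\cN_{X,2h}}\big(c(x,y)-\tphi(x)\big).
\end{split}\]
For all $\theta\ge1$ and every optimal plan $\pi_h$ for $\cW(\mu_h,\nu_h)$ we
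have
\[
\#\cA_\theta\le C\theta^{d/2}h^{-d},\qquad\pi_h(\cA_\theta)\ge1-C/\theta.
\]
\end{proposition}

\begin{proof}
The function $g=c-\tphi-\tpsi$ is nonnegative on $\cN_{X,h}\times\cN_{Y,h}$,
so the first bound follows from Proposition~\ref{prop:active}. The functions
$\tphi$ and $\tpsi$ are $c$-concave and dominate $\phi_{2h}$ and $\psi_{2h}$
at the coarse nodes. Applying Proposition~\ref{prop:cost} with $\alpha=1$ on
both levels, we find that
\[\begin{split}
\dual{\pi_h}{g}&=\cW(\mu_h,\nu_h)-\dual{\mu_h}{\tphi}-\dual{\nu_h}{\tpsi}\\
&\le\cW(\mu_h,\nu_h)-\dual{\mu_{2h}}{\tphi}-\dual{\nu_{2h}}{\tpsi}+Ch^2\\
&\le\cW(\mu_h,\nu_h)-\cW(\mu_{2h},\nu_{2h})+Ch^2\le Ch^2.
\end{split}\]
Markov's inequality gives the second bound.
\end{proof}

\begin{remarks}
(i) With exact multipliers and $\theta=0$, Proposition~\ref{prop:active} shows
that the supports of all discrete optimal plans together contain only
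$\cO(h^{-d})$ pairs.\\
(ii) In \cite[Algorithm~4.2]{BH} the coarse multipliers satisfy the dual
constraints up to $c_{opt}(2h)^2$ and are prolongated as piecewise affine
functions. Interpolating these constraints shows that
$\tphi+\tpsi\le c+(4c_{opt}+C)h^2$ on $X\times Y$. Hence
Proposition~\ref{prop:active} also applies to this prolongation, with $\theta$
replaced by $\max\{\theta,4c_{opt}+C\}$.\\
(iii) We do not claim that a bounded $\theta$ captures the entire support of
an optimal plan, so the optimality test of that algorithm is still required.
\end{remarks}

\section{Lower bounds}\label{sec:lower}
We finally show that the rate is optimal and that both adaptivity and
anisotropy are needed. Let $X=Y=[0,1]^d$ and $c(x,y)=|x-y|^2/2$. For a
triangulation $\cT$ of $X$ with interpolation operator $\cI$ we define
\[
\err(\mu,\cT)=\sup_\nu|\cW(\mu,\nu)-\cW(\cI^*\mu,\nu)|,
\]
where $\nu$ ranges over the probability measures on the vertices of $Y$. These
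measures are reproduced exactly by every triangulation of $Y$. We call $\cT$
\emph{$\gamma$-regular} if the diameter of each element is at most $\gamma$
times its inradius.

\begin{proposition}\label{prop:lower}
There are constants $c_0=c_0(d)>0$ and $c_1=c_1(d,\gamma)>0$ such that the
following holds for triangulations $\cT$ with at most $n$ nodes.
\begin{enumerate}
\item[(a)] If $\mu$ is the Lebesgue measure on $X$, then
$\err(\mu,\cT)\ge c_0n^{-2/d}$ for every $\cT$.
\item[(b)] For every $\cT$ there is a Dirac measure $\mu$ with
$\err(\mu,\cT)\ge c_0n^{-1/d}$.
\item[(c)] If $d\ge2$, there is a measure $\mu$, depending only on $n$ and
$\gamma$, with $\err(\mu,\cT)\ge c_1n^{-1/(d-1)}$ for every $\gamma$-regular
$\cT$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\Gamma(\Phi)=\dual{\mu}{\cI\Phi-\Phi}$, which is nonnegative for convex
$\Phi$. Let $Q(x)=|x|^2/2$ and $\Phi_{i,b}(x)=(x_i-b)_+$. The choice
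$\nu=\delta_0$ shows that $\Gamma(Q)\le\err(\mu,\cT)$.

Next let $\nu$ be the image of $\cI^*\mu$ under the map that sends $x$ to the
unit vector $e_i$ if $x_i>b$ and to $0$ otherwise. For $y\in\{0,e_i\}$ we have
$x\cdot y\le\Phi_{i,b}(x)+by_i$, with equality on the graph of this map. With
$k=\dual{\nu}{Q(y)-by_i}$ it follows that
\[
\cW(\mu,\nu)\ge\dual{\mu}{Q-\Phi_{i,b}}+k,\qquad
\cW(\cI^*\mu,\nu)=\dual{\cI^*\mu}{Q-\Phi_{i,b}}+k.
\]
Subtracting, we obtain
\begin{equation}\label{eq:ridge}
\Gamma(\Phi_{i,b})\le\err(\mu,\cT)+\Gamma(Q)\le2\err(\mu,\cT).
\end{equation}
Let $\cN$ be the set of nodes. Comparing volumes shows that
$\dist(x,\cN)\ge(2|B|n)^{-1/d}$ on at least half of the cube.

(a) This follows from
\[
(\cI Q-Q)(x)=\tfrac12\sum_z\varphi_z(x)|z-x|^2\ge\tfrac12\dist(x,\cN)^2.
\]

(b) For $\mu=\delta_x$ we have
$\Gamma(\Phi_{i,x_i})=\frac12\sum_z\varphi_z(x)|z_i-x_i|$. The sum over $i$ is
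at least $\dist(x,\cN)/2$. We choose $x$ far from $\cN$ and
use~\eqref{eq:ridge}.

(c) Let $\mu$ be the uniform probability measure on
$[0,s]\times[0,1]^{d-1}$, with $s\in(0,1]$ to be chosen. If a node $z$
satisfies $0<z_1<s$, then $\varphi_z$ vanishes on the face $\{x_1=0\}$. Hence
$|\nabla\varphi_z|\ge1/s$ on some element containing $z$, and this element has
diameter at most $\gamma s$. In a $\gamma$-regular triangulation of the cube,
elements sharing a node have comparable diameters. Therefore
$\diam\omega_z\le C_\gamma s$ with $C_\gamma\ge1$, and
$\dual{\mu}{\varphi_z}\le(C_\gamma s)^{d-1}$.

We choose $s=C_\gamma^{-1}(4n)^{-1/(d-1)}$. Then these nodes together carry at
most a quarter of the mass of $\cI^*\mu$. The function
$w=\Phi_{1,0}-2\Phi_{1,s/2}+\Phi_{1,s}$ satisfies $0\le w\le s/2$ and vanishes
unless $0<x_1<s$. Thus $\dual{\cI^*\mu}{w}\le s/8$, whereas
$\dual{\mu}{w}=s/4$. With~\eqref{eq:ridge} we conclude that
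\[
s/8\le-\Gamma(w)\le2\Gamma(\Phi_{1,s/2})\le4\err(\mu,\cT).\qedhere
\]
\end{proof}

Since $1/(d-1)<2/d$ for $d\ge3$, no uniformly shape-regular family of
triangulations attains the bound of Proposition~\ref{prop:cost} for all
marginals in these dimensions.

\begin{thebibliography}{99}
\bibitem{AM} A.~Abdelkader and D.~M. Mount, \emph{Economical Delone sets for
approximating convex bodies}, Proc. SWAT, 2018.
\bibitem{ACEL} A.~Alfonsi, R.~Coyaud, V.~Ehrlacher, and D.~Lombardi,
\emph{Approximation of optimal transport problems with marginal moments
constraints}, arXiv:1905.05663.
\bibitem{AAFM} R.~Arya, S.~Arya, G.~D. da Fonseca, and D.~M. Mount,
\emph{Optimal bound on the combinatorial complexity of approximating
polytopes}, ACM Trans. Algorithms 18 (2022).
\bibitem{BH} S.~Bartels and S.~Hertzog, \emph{Error bounds for discretized
optimal transport and its reliable efficient numerical solution},
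arXiv:1710.04888, 2017.
\bibitem{Ber} R.~J. Berman, \emph{Convergence rates for discretized
Monge--Amp\`ere equations and quantitative stability of optimal transport},
arXiv:1803.00785.
\bibitem{BNN} J.-D. Boissonnat, F.~Nielsen, and R.~Nock, \emph{Bregman Voronoi
diagrams}, Discrete Comput. Geom. 44 (2010), 281--307.
\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H.
Vritsiou, \emph{Geometry of isotropic convex bodies}, Amer. Math. Soc., 2014.
\bibitem{BE} S.~Bubeck and R.~Eldan, \emph{The entropic barrier: a simple and
optimal universal self-concordant barrier}, arXiv:1412.1587.
\bibitem{BHR} C.~J. Budd, W.~Huang, and R.~D. Russell, \emph{Adaptivity with
moving grids}, Acta Numer. 18 (2009).
\bibitem{CCW} A.~Carbery, M.~Christ, and J.~Wright, \emph{Multidimensional van
der Corput and sublevel set estimates}, J. Amer. Math. Soc. 12 (1999).
\bibitem{CPT} G.~Carlier, P.~Pegon, and L.~Tamanini, \emph{Convergence rate of
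general entropic optimal transport costs}, Calc. Var. Partial Differential
Equations 62 (2023).
\bibitem{CSX} L.~Chen, P.~Sun, and J.~Xu, \emph{Optimal anisotropic meshes for
minimizing interpolation errors in $L^p$-norm}, Math. Comp. 76 (2007).
\bibitem{CRLVP} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and
G.~Peyr\'e, \emph{Faster Wasserstein distance estimation with the Sinkhorn
divergence}, Adv. Neural Inf. Process. Syst. 33 (2020).
\bibitem{DRS} J.~A. De Loera, J.~Rambau, and F.~Santos, \emph{Triangulations},
Springer, 2010.
\bibitem{Dud} R.~M. Dudley, \emph{Metric entropy of some classes of sets with
differentiable boundaries}, J. Approx. Theory 10 (1974).
\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure theory and fine
properties of functions}, CRC Press, 1992.
\bibitem{Hor} L.~H\"ormander, \emph{Oscillatory integrals and multipliers on
$FL^p$}, Ark. Mat. 11 (1973), 1--11.
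\bibitem{JP} P.~M. Jacobs and J.~M. Phillips, \emph{Optimizing
computational-statistical runtime for Wasserstein distance estimation},
arXiv:2605.20122.
\bibitem{LN} W.~Li and R.~H. Nochetto, \emph{Quantitative stability and error
estimates for optimal transport plans}, arXiv:2004.05299.
\bibitem{MN} T.~Manole and J.~Niles-Weed, \emph{Sharp convergence rates for
empirical optimal transport with smooth costs}, arXiv:2106.13181.
\bibitem{MPW} R.~J. McCann, B.~Pass, and M.~Warren, \emph{Rectifiability of
optimal transportation plans}, Canad. J. Math. 64 (2012).
\bibitem{Mir} J.-M. Mirebeau, \emph{Adaptive and anisotropic finite element
approximation: theory and algorithms}, arXiv:1101.1555.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-point polynomial
algorithms in convex programming}, SIAM, 1994.
\bibitem{OR} A.~M. Oberman and Y.~Ruan, \emph{An efficient linear programming
method for optimal transportation}, arXiv:1509.03668.
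\bibitem{PW} G.~Pag\`es and B.~Wilbertz, \emph{Intrinsic stationarity for
vector quantization: foundation of dual quantization}, SIAM J. Numer. Anal. 50
(2012).
\bibitem{Sch} B.~Schmitzer, \emph{A sparse multiscale algorithm for dense
optimal transport}, J. Math. Imaging Vision 56 (2016).
\bibitem{Vil} C.~Villani, \emph{Optimal transport: old and new}, Springer,
2009.
\end{thebibliography}
\end{document}
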